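# Absence of Spurious Valleys in the Complex Least Squares Model for the Nonnegative Inverse Eigenvalue Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Numerical methods for the nonnegative inverse eigenvalue problem (NIEP) minimize the distance to the nonnegative orthant over matrices with the prescribed spectrum. We ask whether such a minimization can be trapped. For the real Schur model used by the Riemannian linearized proximal algorithms, it can: there is a spectrum of order 27, with a positive solution, for which the globalized algorithm fails from an open set of initial points. Our main result is that the complex Schur model has no such traps. For every realizable spectrum of order $n\ge3$, all sublevel sets at positive levels are connected, and every initial point is joined to an exact solution by a path along which the residual never increases. No constraint qualification, spectral gap or genericity is assumed. The result is geometric: it does not bound the size of the matrices on the path, and it is not a convergence theorem for a particular algorithm.

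**Keywords** Inverse eigenvalue problem · Nonnegative matrix · Spurious valley · Isospectral variety · Linearized proximal algorithm

**Mathematics Subject Classification (2020)** Primary, 65F18, 15A29 · Secondary, 90C26, 15B48

## 1 Introduction

A list $(\lambda_1,\dots,\lambda_n)\in\mathbb C^n$ is *realizable* if it is the spectrum of a matrix in $\mathbb R^{n\times n}_+$. The nonnegative inverse eigenvalue problem (NIEP) asks for such a matrix; see [7] for a survey. A criterion for realizability in order five was given only recently [15], and deciding realizability is NP-hard even for real lists [2]. For larger orders one relies on optimization methods, such as gradient flows [3], alternating projections [12] and Riemannian Newton methods [17].

Kum *et al.* [9] treat the NIEP as a convex composite problem on a manifold. Let $\Lambda_{\mathbb R}$ be block diagonal, with a block $\left(\begin{smallmatrix}a&b\\-b&a\end{smallmatrix}\right)$ for each nonreal pair $a\pm b\sqrt{-1}$, followed by the real eigenvalues. Let $\mathcal V$ be the space of real strictly upper triangular matrices that vanish on these blocks. Define the *residual* by
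$$\delta(A):=\mathrm d(A,\mathbb R^{n\times n}_+),$$
where the distance is taken in the Frobenius norm. For $p\ge1$, their model is
$$\min_{(U,V)\in\mathcal O(n)\times\mathcal V}\ \tfrac1p\,\delta^p\big(U(\Lambda_{\mathbb R}+V)U^T\big).\tag{1.1}$$
They solve (1.1) by a Riemannian linearized proximal algorithm and by its globalized version, the R-GLPA. Their global result [9, Theorem 4] assumes that a cluster point is already a solution and satisfies the Robinson constraint qualification. The analysis in [17] likewise needs a regularity assumption at a cluster point. Two questions remain:

- Can a descent method be trapped at a positive residual although the model has a solution?
- Is there a model free of traps for every realizable spectrum? This includes spectra of sum zero, for which the Robinson constraint qualification fails at every solution.

Following the terminology used for neural networks [4,14], we call a connected component of a sublevel set a *spurious valley* if it contains no solution. Besides (1.1), we consider the complex model
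$$\min_{(U,V)\in\mathcal U(n)\times\mathcal N}\ \tfrac1p\,\delta^p\big(U(\Lambda+V)U^*\big).\tag{1.2}$$
Here $\Lambda:=\mathrm{diag}(\lambda_1,\dots,\lambda_n)$, $\mathcal U(n)$ is the unitary group, and $\mathcal N$ is the space of complex strictly upper triangular matrices. The matrices $U(\Lambda+V)U^*$ form the set used by Orsi [12]. Imaginary parts count towards the residual, so the zeros of (1.2) give exactly the solutions of the NIEP. We prove the following.

- For every realizable spectrum of order $n\ge3$, model (1.2) has no spurious valley. Its sublevel sets at positive levels are connected, and from every point a path of nonincreasing residual leads to a solution (Theorem 3).
- Model (1.1) can have a compact spurious valley even when it has a positive solution. For $p>1$ and a given bound on the stepsizes, the spectrum can be chosen so that the R-GLPA fails from an open set of initial points (Theorem 4).

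To our knowledge, Theorem 3 is the first result on the global shape of an NIEP objective that covers all realizable spectra. It has two limits. A nonstrict local minimizer with positive residual is not excluded, although it must be joined at constant residual to a point that is not a local minimizer. Also, the paths may pass through matrices of very large norm.

The proof starts from a count. Write $A=P-N$ with $P\ge0$. Replacing $P$ by $DPD^{-1}$, with $D$ complex diagonal, provides $n-1$ complex parameters. They do not increase the residual, because the moduli of $D$ preserve nonnegativity and its phases can be transferred to $N$. Apart from the trace, there are also $n-1$ spectral equations. Hence $N$ can be shrunk while $D$ restores the spectrum. Counts of this kind are classical for additive inverse eigenvalue problems over $\mathbb C$ [5,6]. The resulting paths generally run to infinity. The main work is to show that they all meet near the variety $Z^2=0$, and that every plateau has an exit.

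Section 2 collects the preliminaries. Section 3 studies the residual on the complex isospectral variety. Section 4 proves the two results for the NIEP, Section 5 gives examples on their scope, and Section 6 concludes.

## 2 Notation and Preliminary Results

We write $\|\cdot\|$ for the Frobenius norm, $e_1,\dots,e_n$ for the standard basis, and $[A,B]:=AB-BA$. Fix a list $(\lambda_1,\dots,\lambda_n)$ with $n\ge2$ such that
$$\mu:=\tfrac1n(\lambda_1+\dots+\lambda_n)\quad\text{is real and nonnegative.}\tag{2.1}$$
Every realizable list satisfies (2.1). Let $\mathcal I$ be the set of complex matrices with this spectrum, and put
$$\mathcal I_{<c}:=\{A\in\mathcal I:\delta(A)<c\},\qquad \mathcal I_{\le c}:=\{A\in\mathcal I:\delta(A)\le c\}.$$
Let $\mathfrak s$ be the space of complex matrices of trace zero, and let $\mathcal Z:=\{Z\in\mathbb C^{n\times n}:Z^2=0\}$. With $m:=\lfloor n/2\rfloor$, define
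$$Z(\sigma):=\sum_{i=1}^m\sigma_ie_ie_{n+1-i}^T\qquad(\sigma\in\mathbb C^m).$$
The varieties $\mathcal I$ and $\mathcal Z$ are irreducible. Indeed, they are the images of $GL_n(\mathbb C)\times\mathcal N$ and $GL_n(\mathbb C)\times\mathbb C^m$ under $(G,V)\mapsto G(\Lambda+V)G^{-1}$ and $(G,\sigma)\mapsto GZ(\sigma)G^{-1}$.

Topological terms refer to the Euclidean topology unless "Zariski" is specified. We use the following standard facts.

- **(F1)** A nonempty Zariski open subset of an irreducible complex variety is connected and dense. A nonconstant regular function on such a variety is an open map and omits only finitely many values. On an irreducible variety of dimension $d$, each irreducible component of the zero set of $k$ regular functions has dimension at least $d-k$. See [11].
- **(F2)** A morphism from a complex variety to $\mathfrak s$ is a locally trivial topological fibration, possibly with empty fibre, over some nonempty Zariski open subset of $\mathfrak s$ [16, Corollaire 5.1]. Paths and homotopies in that subset can therefore be lifted.
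- **(F3)** A semialgebraic set is locally path connected and has finitely many components, which are semialgebraic. Every point of its closure is the endpoint of a semialgebraic path otherwise contained in it. A continuous semialgebraic real function is a trivial fibration over each interval complementary to some finite set of values (Hardt's theorem). See [1].

We also use an elementary observation.

- **(F4)** Under a closed continuous surjection with connected fibres, the preimage of a connected set is connected.

**Lemma 1** *Let $f\ge0$ be a continuous semialgebraic function on a semialgebraic set. Suppose that $f$ has a zero and that $\{f\le c\}$ is connected for each $c>0$. Then every point is joined to a zero by a path along which $f$ is nonincreasing.*

*Proof* Choose $0=c_0<c_1<\dots<c_l=\infty$ so that $f$ is trivial over each interval $(c_i,c_{i+1})$.

Suppose that $c:=f(x)\in(c_i,c_{i+1})$. Let $W$ be the component of $f^{-1}(c_i,c_{i+1})$ containing $x$. Its closure meets $f^{-1}(c_i)$, since otherwise $W\cap\{f\le c\}$ would be an open and closed subset of $\{f\le c\}$ containing no zero. By (F3), a semialgebraic path in $W$ tends to a point of level $c_i$. Near that point, $f$ is monotone along the path and smaller than $c$. Since $W$ is the product of an interval and a path connected fibre, we can reach this final piece from $x$ without increasing $f$.

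Suppose next that $f(x)=c_i>0$. The component of $f^{-1}(c_i)$ containing $x$ meets the closure of $\{f<c_i\}$, since otherwise it would be open and closed in $\{f\le c_i\}$. Move within this component to such a point, and follow a short semialgebraic path into $\{f<c_i\}$, along which $f$ is monotone.

Finitely many steps of these two kinds lead to level zero. ∎

We close this section with the classical assignment of eigenvalues by one row. Let $\kappa(A)\in\mathbb C^{n-1}$ consist of the coefficients of $z^{n-2},\dots,z^0$ in $\det((z+\mu)I-A)$. A matrix of trace $n\mu$ lies in $\mathcal I$ exactly when $\kappa(A)=\kappa(\Lambda)$. Put
$$\mathcal R:=\{e_1y^T:y\in\mathbb C^n,\ y_1=0\}\subset\mathcal Z .$$

**Lemma 2** *There are a nonempty Zariski open set $\mathcal G_0\subset\mathfrak s$ and a continuous map $Y:\mathcal G_0\to\mathcal R$ such that $\mu I+Y(N)-N\in\mathcal I$ for each $N\in\mathcal G_0$. At each of these matrices, $\mathrm D\kappa$ maps $\mathcal R$ onto $\mathbb C^{n-1}$.*

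*Proof* A determinant is linear in its first row, so $Y\mapsto\kappa(\mu I+Y-N)$ is affine on $\mathcal R$. Let $\mathcal G_0$ be the Zariski open set of those $N$ for which this map is bijective. With $S:=\sum_{i<n}e_{i+1}e_i^T$, we have
$$\det(zI-S-e_1y^T)=z^n-\sum_jy_jz^{n-j}.$$
Thus $-S\in\mathcal G_0$. For $N\in\mathcal G_0$, let $Y(N)$ be the preimage of $\kappa(\Lambda)$. ∎

## 3 Sublevel Sets on the Complex Isospectral Variety

In this section we assume only (2.1), and we fix $c>0$.

### 3.1 Reducing the Residual by Diagonal Scaling

For $N\in\mathfrak s$, let $\rho(N)$ be the distance from $\mu I-N$ to the set of nonnegative diagonal matrices. The function $\rho$ is convex and invariant under conjugation by diagonal unitary matrices. By (2.1), $\rho(N)\le\|N\|$.

**Lemma 3** *Let $P$ have zero diagonal and positive off-diagonal entries. Let $A\in\mathcal I$ satisfy $\rho(\mu I+P-A)<c$. Then, for each $\eta>0$, $A$ is joined within $\mathcal I_{<c}$ to a matrix $\mu I+DPD^{-1}-N$, where $D$ is positive diagonal and $\|N\|<\eta$.*

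*Proof* Let $\mathcal T$ be the group of invertible complex diagonal matrices, and define
$$\pi:\mathcal T\times\mathcal I\to\mathfrak s,\qquad \pi(D,B):=\mu I+DPD^{-1}-B .$$
We first show that the image of $\pi$ has an interior point. Let $A_0\in\mathcal I$ be one of the matrices in Lemma 2. Put $D_t:=\mathrm{diag}(t,1,\dots,1)$, $Q_t:=D_tPD_t^{-1}$ and $N_t:=\pi(D_t,A_0)$. The derivative of $D\mapsto\kappa(\mu I+DPD^{-1}-N_t)$ at $D_t$ has the same range as
$$H\mapsto \mathrm D\kappa(A_0)\big([H,Q_t/t]\big),\qquad H\text{ diagonal}.$$
As $t\to\infty$, we have $Q_t/t\to e_1e_1^TP$, and the matrices $[H,e_1e_1^TP]$ fill $\mathcal R$. Hence the derivative is surjective for large $t$. By the implicit function theorem, the image of $\pi$ contains a neighbourhood of $N_t$.

Let $\mathcal G\subset\mathfrak s$ be given by (F2). Then $\pi^{-1}(\mathcal G)$ is nonempty, and so it is dense by (F1). The set $\mathcal B:=\{\rho<c\}$ is open and convex, and it contains $0$ and $\pi(I,A)$. By local path connectedness, $(I,A)$ is joined within $\pi^{-1}(\mathcal B)$ to a point over $\mathcal G$. The set $\mathcal B\cap\mathcal G$ is path connected and dense in $\mathcal B$, because the complement of $\mathcal G$ has real codimension at least two. Lifting a path in this set, we continue within $\pi^{-1}(\mathcal B)$ to a point at which $\|\pi\|<\eta$.

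At each point $(D,B)$ of the whole path, write $D=\Theta|D|$ with $\Theta$ diagonal unitary, and put $N:=\pi(D,B)$. Then
$$\Theta^*B\Theta=|D|\,P\,|D|^{-1}+\mu I-\Theta^*N\Theta .$$
Thus $\delta(\Theta^*B\Theta)\le\rho(N)<c$, and the matrices $\Theta^*B\Theta$ form the required path. ∎

### 3.2 Reduction to Square-Zero Matrices

Lemma 3 gives no control of $D$, so the next deformations must be uniform in $D$. They rest on the following inequality:
$$\|DLD^{-1}\|\le\|L\|\quad\text{if }L\text{ is lower triangular and }d_1\ge\dots\ge d_n>0 .\tag{3.1}$$
The *corner minors* of a matrix are the determinants of its upper right $j\times j$ submatrices, $1\le j\le m$. The next lemma is an explicit form, for $GL_n$, of the open orbit associated with Kostant's cascade [8].

**Lemma 4** *Let $P_\theta$, $0\le\theta\le1$, be a path of real matrices with nonzero corner minors. Then there are paths of lower triangular matrices $G_\theta$ and $L_\theta$, with $G_\theta$ invertible, $G_0=I$ and $L_0=0$, such that*
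$$G_\theta P_0G_\theta^{-1}=P_\theta+L_\theta .$$

*Proof* For each $P$ with nonzero corner minors, we construct an invertible lower triangular $G(P)$, continuous in $P$, such that
$$G(P)PG(P)^{-1}-Z(1,\dots,1)\quad\text{is lower triangular}.$$
The choice $G_\theta:=G(P_\theta)^{-1}G(P_0)$ then proves the lemma.

We use induction on the order, orders zero and one being trivial. Set $x_i:=p_{in}/p_{1n}$ and $y_i:=p_{1i}/p_{1n}$ for $1<i<n$, and let the first and last entries of $x$ and $y$ be zero. Conjugate $P$ by $I-xe_1^T$ and then by $I+e_ny^T$. The first row and the last column now vanish in positions $2,\dots,n-1$. The central block has entries $p_{ij}-p_{in}p_{1j}/p_{1n}$.

Up to sign, the corner minors of this block are the higher corner minors of $P$ divided by $p_{1n}$. The induction hypothesis therefore gives a matrix $G'$ for it. A final conjugation by $\mathrm{diag}(p_{1n}^{-1},G',1)$ completes the construction. ∎

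Define
$$\mathcal Z_+:=\{Z(\sigma):\sigma_1\ge\dots\ge\sigma_m\ge0\}$$
and
$$\mathcal J_c:=\{A\in\mathcal I:\|\mu I+Z-A\|<c\text{ for some }Z\in\mathcal Z_+\}\subset\mathcal I_{<c}.$$

**Proposition 1** *Every $A\in\mathcal I_{<c}$ is joined within $\mathcal I_{<c}$ to a point of $\Sigma\mathcal J_c\Sigma^T$ for some permutation matrix $\Sigma$.*

*Proof* Perturb the off-diagonal part of the nonnegative matrix nearest to $A$. This gives a matrix $P$ with zero diagonal and positive off-diagonal entries such that $\rho(\mu I+P-A)<c$, and such that all minors of $P$ with disjoint row and column sets are nonzero. Say that $B\in\mathcal I$ has *type* $(t,\eta)$ if
$$B=\mu I+tDPD^{-1}-N,\qquad D\text{ positive diagonal},\quad\|N\|<\eta .$$
By Lemma 3, $A$ is joined within $\mathcal I_{<c}$ to a matrix of type $(1,\eta)$ for every $\eta>0$.

Whenever we deform such a matrix, we first relabel the coordinates so that $d_1\ge\dots\ge d_n$. This replaces $P$ by one of finitely many matrices, all with nonzero corner minors. The constants below are chosen to serve all of them.

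Let $P_\theta$ be a path of nonnegative matrices with nonzero corner minors and $P_0=P$. Conjugating $B$ by $DG_\theta D^{-1}$ and using Lemma 4 and (3.1), we obtain a path in $\mathcal I$ of the form
$$B_\theta=\mu I+tDP_\theta D^{-1}-N_\theta,\qquad \delta(B_\theta)\le\|N_\theta\|\le K\eta+t\|L_\theta\| .\tag{3.2}$$
Here $K$ and $L_\theta$ do not depend on $D$, $t$ or $\eta$.

*Step 1: making $t$ small.* Take $P_\theta=(1-\theta/2)P$. Choose $\theta_0>0$ such that $\|L_\theta\|<c/2$ for $\theta\le\theta_0$. If $t\le1$ and $K\eta<c/2$, then (3.2) leads within $\mathcal I_{<c}$ to a matrix of type $((1-\theta_0/2)t,c)$. Lemma 3, applied with $(1-\theta_0/2)tDPD^{-1}$ in place of $P$, makes the second parameter as small as we wish again. By repetition, we reach types $(t,\eta)$ with $t+\eta$ arbitrarily small.

*Step 2: keeping only the corner.* Let $P_\theta$ shrink linearly to zero all entries outside the upper right $m\times m$ block. The corner minors do not change. By (3.2), we reach a matrix $\mu I+Q-N'$ with $Q\ge0$ supported in that block. The error term is $O(t+\eta)$ throughout, uniformly in $D$.

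*Step 3: simplifying the corner.* List the columns of the block in reverse order. The block then equals $D_1WD_2$, where
$$D_1=t\,\mathrm{diag}(d_1,\dots,d_m),\qquad D_2=\mathrm{diag}(d_n^{-1},\dots,d_{n-m+1}^{-1}).$$
Both diagonals are nonincreasing. The matrix $W$ is a submatrix of $P$ with nonzero leading principal minors. Hence $W=LR$, with $L$ lower triangular and $R$ upper triangular.

Put $E_\theta:=D_1D_2^\theta$ and $E'_\theta:=D_2^{1-\theta}$. The nonnegative matrices
$$E_\theta WE'_\theta=(E_\theta LE_\theta^{-1})\,D_1D_2\,(E_\theta'^{-1}RE'_\theta)$$
join $D_1WD_2$ to $D_1D_2W$. By (3.1) and its transpose, the two outer factors and their inverses are bounded independently of $D$, $t$ and $\theta$.

Next, $W$ can be joined to a permutation matrix through invertible nonnegative matrices $W_\theta$. Indeed, some cofactor of the first row has the sign of $\det W$. Move that row linearly to the corresponding unit row, and repeat for each of the other rows. Continue our path of blocks with $D_1D_2W_\theta$.

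Along both pieces, the block has the form $g_\theta(D_1WD_2)h_\theta$. The factors $g_\theta,h_\theta$ are continuous and start at the identity. They and their inverses are bounded independently of $D$ and $t$. Apply the similarity that acts by $g_\theta$ on the first $m$ coordinates and by $h_\theta^{-1}$ on the last $m$, in reverse order. It realizes this path of blocks and enlarges $N'$ by at most a constant factor.

If $t+\eta$ is small enough, the error term has norm less than $c$ throughout Steps 2 and 3. The final block is $D_1D_2$ times a permutation matrix. After a relabelling, it gives an element of $\mathcal Z_+$. ∎

### 3.3 Connectedness of the Strict Sublevel Sets

**Lemma 5** *The set $\mathcal J_c$ is connected. It contains a matrix $\mu I+\sigma e_1e_n^T-N$ with $\sigma\ge0$ and $\|N\|<c$.*

*Proof* Define $\pi:\mathcal Z\times\mathcal I\to\mathfrak s$ by $\pi(Z,A):=\mu I+Z-A$, and put $\mathcal W:=\{\|\pi\|<c\}$. We first show that $\mathcal W$ is connected.

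By (F2) and Lemma 2, there is a nonempty Zariski open set $\mathcal G\subset\mathcal G_0$ over which $\pi$ is a fibration with the continuous section
$$s(N):=\big(Y(N),\ \mu I+Y(N)-N\big).$$
By (F1) and (F3), $\pi^{-1}(\mathcal G)$ is path connected. Its fibres are also path connected. To see this, join a point over $N$ to $s(N)$. Then traverse the projected loop backwards along the section. The combined path has null-homotopic projection, so it deforms into the fibre with its endpoints fixed.

The set $\{N\in\mathcal G:\|N\|<c\}$ is path connected, and therefore so is its preimage. By (F1), this preimage is dense in $\mathcal W$. Hence $\mathcal W$ is connected.

The group $\mathcal U(n)$ acts on $\mathcal W$ by simultaneous conjugation. If $Z^2=0$, then the ranges of $Z$ and $Z^*$ are orthogonal. The singular value decomposition thus shows that $Z$ is unitarily similar to exactly one element of $\mathcal Z_+$. Consequently, each orbit in $\mathcal W$ meets the closed subset
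$$\mathcal W_+:=\mathcal W\cap(\mathcal Z_+\times\mathcal I)$$
in a single orbit of the stabilizer of some $Z\in\mathcal Z_+$. This stabilizer is connected, since each of its elements is $\exp(\sqrt{-1}H)$ for a Hermitian matrix $H$ that is a polynomial in that element.

If $\mathcal W_+$ were partitioned into two nonempty closed sets, their unions of $\mathcal U(n)$-orbits would therefore be disjoint. These unions would be closed, by compactness of $\mathcal U(n)$, and would cover $\mathcal W$. This is impossible. Thus $\mathcal W_+$ is connected, and so is its projection $\mathcal J_c$.

Finally, $Y(N)$ has rank at most one. A unitary conjugate of $s(N)$, with $N\in\mathcal G$ and $\|N\|<c$, gives the last assertion. ∎

**Theorem 1** *Suppose that $n\ge3$ and (2.1) holds. Then $\mathcal I_{<c}$ is nonempty and path connected for each $c>0$.*

*Proof* By Proposition 1 and Lemma 5, it suffices to join each set $\Sigma\mathcal J_c\Sigma^T$ to $\mathcal J_c$. The former contains a matrix $\mu I+\sigma e_ae_b^T-N$ with $a\ne b$, $\sigma\ge0$ and $\|N\|<c$.

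Let $b'\notin\{a,b\}$. Conjugate by the plane rotations that send $e_b$ to $\cos\theta\,e_b+\sin\theta\,e_{b'}$, for $0\le\theta\le\pi/2$. The rank one term stays nonnegative and $\|N\|$ is unchanged. We have thus replaced $(a,b)$ by $(a,b')$ within $\mathcal I_{<c}$. The first index can be changed in the same way. Since $n\ge3$, such moves lead from any ordered pair of distinct indices to $(1,n)$. ∎

### 3.4 Exits from Plateaus

Theorem 1 still allows a component of $\mathcal I_{\le c}$ on which the residual is identically $c$. We now rule this out. The commutation relation (3.3) below is the usual stationarity condition on an isospectral set; compare [3,10].

**Proposition 2** *Every component of $\mathcal I_{\le c}$ meets $\mathcal I_{<c}$.*

*Proof* Suppose that $\delta\equiv c$ on a component $\Gamma$. By (F3), each point of $\Gamma$ is a local minimizer of $\delta$ on $\mathcal I$.

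Take $A\in\Gamma$. Its nearest nonnegative matrix $P$ is the entrywise positive part of $\mathrm{Re}\,A$. Put $N:=P-A$ and $X:=N^*$. Then $\mathrm{Re}\,N\ge0$ and $\mathrm{Re}\,\mathrm{tr}(XP)=0$. For every complex matrix $\Omega$, the function $s\mapsto\|P-e^{s\Omega}Ae^{-s\Omega}\|^2$ has a local minimum at $s=0$. It follows that
$$AX=XA .\tag{3.3}$$

The matrix $X$ has at least two distinct eigenvalues. Indeed, if its only eigenvalue were $\nu$, then $\mathrm{Re}\,\nu\ge0$, and (3.3) would give $\mathrm{tr}(XA)=n\mu\nu$. But $\mathrm{Re}\,\mathrm{tr}(XA)=-c^2<0$.

We shall use the following consequence of the uniqueness of nearest points.

(∗) *Consider a connected family of pairs $(P',A')$ containing $(P,A)$, with $P'\ge0$, $A'\in\mathcal I$ and $\|P'-A'\|\le c$. Then every $A'$ lies in $\Gamma$, and $P'$ is its nearest nonnegative matrix.*

*Step 1: $N$ is block diagonal.* Put $\beta:=(\mathrm{tr}\,N)/n$ and $N_s:=\beta I+s(N-\beta I)$. Since $N$ is not scalar, $\|N_s\|<c$ whenever $|s|<1$. Consider the variety
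$$\{(D,s)\in\mathcal T\times\mathbb C:\ d_1=1,\ DPD^{-1}-N_s\in\mathcal I\}.$$
The trace condition holds identically, so this variety is defined by $n-1$ equations in $n$ variables. By (F1), it has an irreducible component $\mathcal Y$ of positive dimension through $(I,1)$.

Write $D=\Theta|D|$, and associate to each point of $\mathcal Y$ the pair
$$P':=|D|\,P\,|D|^{-1},\qquad A':=P'-\Theta^*N_s\Theta\in\mathcal I .$$
If $s$ were nonconstant on $\mathcal Y$, then (F1) would give points near $(I,1)$ with $|s|<1$. This contradicts the local minimality of $A$. Hence $s\equiv1$.

Now (∗) gives $\mathrm{Re}(\Theta^*N\Theta)\ge0$, that is,
$$\mathrm{Re}(N_{ab}\,d_b/d_a)\ge0\quad\text{on }\mathcal Y,\text{ for all }a,b .$$
By (F1), a regular function on $\mathcal Y$ that omits a half-plane is constant. Thus $d_a\equiv d_b$ on $\mathcal Y$ whenever $N_{ab}\ne0$. The set $\{a:d_a\equiv1\text{ on }\mathcal Y\}$ contains $1$, and it is a proper subset of the indices because $\dim\mathcal Y\ge1$. Hence $N$ is block diagonal with respect to this set and its complement. From now on, block indices refer to this partition.

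*Step 2: two auxiliary directions.* The off-diagonal blocks of $A$ equal those of $P$. If both vanish, we can insert a nonzero nonnegative $(2,1)$ block into both $A$ and $P$. By (∗), this keeps us in $\Gamma$, and $N$ is unchanged. After exchanging the two index sets if necessary, we may therefore assume that $A_{21}\ne0$.

Let $\widehat A$ be the matrix whose only nonzero block is $A_{21}$. Let $\mathcal H$ be the space of matrices supported in the $(1,2)$ block. The spectral projections $\Pi_\nu$ of $X$ are block diagonal, and they commute with $A$ and with $\widehat A$. Choose $\nu$ with $\widehat A\Pi_\nu\ne0$, and choose another eigenvalue $\nu'$ of $X$. Define
$$\mathcal E:=\begin{cases}\Pi_\nu\mathcal H\Pi_{\nu'},&\text{if }(\Pi_{\nu'})_{22}\ne0,\\ \Pi_{\nu'}\mathcal H\Pi_\nu,&\text{otherwise.}\end{cases}$$
In the first case, some $\Xi\in\mathcal E$ satisfies $\widehat A\Xi\ne0$. In the second case $(\Pi_{\nu'})_{11}\ne0$, so some $\Xi\in\mathcal E$ satisfies $\Xi\widehat A\ne0$. Hence
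$$\mathcal E_0:=\{\Xi\in\mathcal E:\widehat A\Xi=\Xi\widehat A=0\}$$
is a proper subspace of $\mathcal E$.

Suppose that $E'=[A,\Xi]\in\mathcal E$ for some $\Xi\in\mathcal H$. Multiplying by the two projections, we may take $\Xi\in\mathcal E$. The diagonal blocks of $E'$ vanish, which forces $\Xi\in\mathcal E_0$. Since $\dim\mathcal E_0<\dim\mathcal E$, there exists $E'\in\mathcal E\setminus[A,\mathcal H]$.

Choose $\Omega$ with $\mathrm{tr}(\Omega E')=1$ and $\mathrm{tr}(\Omega[A,\Xi])=0$ for all $\Xi\in\mathcal H$. Since $\nu\ne\nu'$, the map $E\mapsto[E,X]$ is bijective on $\mathcal E$. Take $E\in\mathcal E$ with $[E,X]=E'$. Then
$$[\Omega,A]_{21}=0,\qquad \mathrm{tr}(X[\Omega,E])=1 .\tag{3.4}$$
With respect to the generalized eigenspaces of $X$, the matrix $A$ is block diagonal and $E$ occupies a single off-diagonal block. Therefore $A+tE\in\mathcal I$ for every $t$.

*Step 3: descent after rescaling.* For $\ell>0$, $r>0$ and real $s$, put
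$$B_s:=e^{s\Omega}(A+\ell sE)e^{-s\Omega}\in\mathcal I,\qquad G:=\mathrm{diag}(I,rI).$$
The matrix $G$ commutes with $N$ and $X$. By (∗), $GAG^{-1}\in\Gamma$. Moreover,
$$\Delta:=B_s-A=s\big([\Omega,A]+\ell E\big)+s^2\big(\ell[\Omega,E]+\tfrac12[\Omega,[\Omega,A]]\big)+O(s^3).$$
Compare $GB_sG^{-1}$ with the nonnegative matrix $GPG^{-1}$. Using (3.3), (3.4) and $\mathrm{tr}(XE)=0$, we obtain
$$\begin{aligned}\delta^2(GB_sG^{-1})&\le c^2-2\,\mathrm{Re}\,\mathrm{tr}(X\Delta)+\|G\Delta G^{-1}\|^2\\&=c^2+s^2\Big(K-2\ell+r^{-2}\big\|([\Omega,A]+\ell E)_{12}\big\|^2\Big)+O(s^3).\end{aligned}$$
Here
$$K:=\|[\Omega,A]_{11}\|^2+\|[\Omega,A]_{22}\|^2-\mathrm{Re}\,\mathrm{tr}\big(X[\Omega,[\Omega,A]]\big)$$
does not depend on $\ell$ or $r$. Choose first $\ell$, and then $r$, so large that the coefficient of $s^2$ is negative. Then $GAG^{-1}\in\Gamma$ is not a local minimizer, which is a contradiction. ∎

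Theorem 1, Proposition 2 and (F3) give the main result of this section.

**Theorem 2** *Suppose that $n\ge3$ and (2.1) holds. Then $\mathcal I_{\le c}$ is path connected for each $c>0$. Moreover, $\delta$ has no strict local minimizer on $\mathcal I$ with positive value.*

## 4 The NIEP

### 4.1 The Complex Model

**Theorem 3** *Let $(\lambda_1,\dots,\lambda_n)$ be a realizable spectrum with $n\ge3$. Then the following assertions hold for model (1.2).*

(i) *Every sublevel set at a positive level is path connected. In particular, there is no spurious valley.*

(ii) *For every $(U_0,V_0)\in\mathcal U(n)\times\mathcal N$, there is a continuous path $(U_t,V_t)$, $0\le t\le1$, along which the residual is nonincreasing and for which*
$$U_1(\Lambda+V_1)U_1^*\in\mathbb R^{n\times n}_+ .$$

*Proof* Let $F(U,V):=U(\Lambda+V)U^*$. By Schur's theorem, $F$ maps $\mathcal U(n)\times\mathcal N$ onto $\mathcal I$. Since $\|V\|\le\|F(U,V)\|$, the map $F$ is proper and hence closed.

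The fibre over $A$ is homeomorphic to the compact set of unitary $U$ for which $U^*AU$ is upper triangular with diagonal $(\lambda_1,\dots,\lambda_n)$. We show by induction on $n$ that this set is connected. The first column $u$ of $U$ ranges over the unit sphere of the complex space $\ker(A-\lambda_1I)$, which is connected. For fixed $u$, the remaining columns range over the corresponding set for the compression of $A$ to $u^\perp$. That set is nonempty, and it is connected by induction. Now apply (F4).

Assertion (i) follows from Theorem 2, (F4) and (F3). The function $\delta\circ F$ is continuous and semialgebraic, and it has a zero. Assertion (ii) therefore follows from Lemma 1. ∎

### 4.2 The Real Model

Write $F_{\mathbb R}(U,V):=U(\Lambda_{\mathbb R}+V)U^T$, and let $f_p$ be the objective of (1.1). Fix a retraction $R$. The R-GLPA [9, Algorithm 5] generates iterates $\xi_{j+1}=R_{\xi_j}(t_jd_j)$ with $0<t_j\le1$. We need only two of its properties:
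$$f_p(\xi_{j+1})\le f_p(\xi_j),\qquad \|d_j\|^2\le2\bar v\,f_p(\xi_j).\tag{4.1}$$
Here $\bar v$ is the upper bound on the stepsizes. The first property comes from the line search. The second follows by comparing $d_j$ with $0$ in the proximal subproblem.

**Theorem 4** *Let $p>1$ and $\bar v>0$. There is a spectrum of order $27$ with the following properties.*

(i) *Model (1.1) has a solution at which $F_{\mathbb R}$ is entrywise positive, so that the Robinson constraint qualification holds there.*

(ii) *Model (1.1) has a compact spurious valley.*

(iii) *For all initial points in some nonempty open set, the residuals of the R-GLPA are bounded below by a positive constant.*

*Proof* Take indices modulo $27$, and let $C:=\sum_ie_ie_{i+1}^T$.

*Step 1: the model near $C$.* Every real matrix near $C$ is uniquely of the form
$$A=DBD^{-1},\qquad B=\gamma C+E,$$
where $D$ is positive diagonal with $\det D=1$, and $E$ vanishes at the positions $(i,i+1)$. The triple $(D,\gamma,E)$ gives smooth coordinates.

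Let $\omega:=\exp(2\pi\sqrt{-1}/27)$. For $1\le j\le13$, choose smoothly an eigenvector $z_j$ of $A$ for the eigenvalue near $\omega^j$, and order the blocks of $\Lambda_{\mathbb R}$ accordingly. Let $\hat z_j$ be the component of $z_j$ orthogonal to all $z_i,\bar z_i$ with $i<j$. Then $A$ lies in the image of $F_{\mathbb R}$ for its own spectrum exactly when
$$\hat z_j^T\hat z_j=0,\qquad j=1,\dots,13 .$$
Indeed, this says that the real and imaginary parts of each $\hat z_j$ are orthogonal and of equal length.

Let $A=e^HCe^{-H}$, with $H=\mathrm{diag}(h_a)$ real and of trace zero. Take $z_j=e^H(\omega^{ja})_a$. The derivative of $\hat z_j^T\hat z_j$ at $H=0$ is $2\sum_ah_a\omega^{2ja}$. The numbers $\pm2j$ exhaust the nonzero residues modulo $27$, so the joint derivative is bijective. By the implicit function theorem, in a fixed neighbourhood $\mathcal O$ of $C$ the model is given by a smooth equation $D=D(\gamma,E)$, with $D(1,0)=I$.

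*Step 2: power sums.* For $1\le k\le26$, let $E_k\in\mathbb R^{27}$ consist of the entries of $E$ at the positions $(i+k-1,i)$. In the digraph of $C$, such an entry closes a cycle on the $k$-arc $\{i,\dots,i+k-1\}$. We have
$$\tfrac1k\mathrm{tr}B^k=\gamma^{k-1}\mathbf 1^TE_k+O(\|E\|^2),\qquad \tfrac1{27}\mathrm{tr}B^{27}=\gamma^{27}+O(\|E\|^2).\tag{4.2}$$

Let $w=(x,y)$ be a pair of probability distributions, $x$ on the $3$-arcs and $y$ on the $9$-arcs. For independently chosen arcs, define:

- $2q_6(w)$, the probability that two $3$-arcs meet;
- $2q_{18}(w)$, the probability that two $9$-arcs meet;
- $q_{12}(w)$, the probability that a $3$-arc meets a $9$-arc.

Put $q_k:=0$ for all other $k$. Suppose that
$$\gamma=1+O(\epsilon^2),\quad (E_3,E_9)=\epsilon w+O(\epsilon^2),\quad E_k=O(\epsilon^2)\ \ (k\ne3,9).\tag{4.3}$$
Then
$$\tfrac1k\mathrm{tr}B^k=\mathbf 1^TE_k+\epsilon^2q_k(w)+O(\epsilon^3),\qquad 1\le k\le26.\tag{4.4}$$
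To see this, expand $\det(I-zB)$ over families of disjoint cycles and use $-\log\det(I-zB)=\sum_kz^k\,\mathrm{tr}B^k/k$. No simple cycle consists of edges of $C$ and exactly two edges from $E_3,E_9$. In the logarithm, the products of two disjoint cycles cancel, leaving the intersecting pairs counted by $q_k$.

*Step 3: the spectrum.* The indicator that two $3$-arcs meet is at least one third of the size of their intersection. By the Cauchy–Schwarz inequality, the expected size of the intersection is at least $9/27$. Hence $q_6\ge1/18$, with equality exactly when $x$ is uniform on a tiling of the cycle by $3$-arcs. Likewise $q_{18}\ge1/6$, with equality exactly when $y$ is uniform on a tiling by $9$-arcs. For a pair of tilings, $q_{12}=1/3$ if the first refines the second, and $q_{12}=4/9$ otherwise.

Fix a pair $w^*$ of the latter kind. Choose $r>0$ so that no other pair of tilings satisfies $\|w-w^*\|\le2r$. By compactness, there is $a>0$ such that
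$$\max\{q_6-\tfrac1{18},\ q_{18}-\tfrac16\}\ge a\quad\text{whenever }r\le\|w-w^*\|\le2r .$$
Fix $0<\eta<\min\{a/20,1/9\}$. On $\|w-w^*\|\le2r$, the function
$$\max\{q_6-\tfrac1{18},\ q_{18}-\tfrac16,\ q_{12}-\tfrac49+\eta\}$$
has a positive minimum, which we call $2\zeta$. Evaluating at $w^*$ shows that $2\zeta\le\eta$. Define
$$\alpha_6:=\tfrac1{18}+\zeta,\qquad\alpha_{18}:=\tfrac16+\zeta,\qquad\alpha_{12}:=\tfrac49-\eta,$$
and $\alpha_k:=1$ for all other $k$. Put $\varphi(w):=\max_k\,(q_k(w)-\alpha_k)$. Then $\varphi<0$ at a pair of tilings of the first kind, while
$$\varphi\ge\zeta\ \text{ if }\|w-w^*\|\le2r,\qquad \varphi\ge a/2\ \text{ if }r\le\|w-w^*\|\le2r .\tag{4.5}$$

For small $\epsilon>0$, prescribe the spectrum by its first $27$ power sums:
$$s_3=3\epsilon,\qquad s_9=9\epsilon,\qquad s_{27}=27,\qquad s_k=k\alpha_k\epsilon^2\ \text{ otherwise}.$$
As $\epsilon\to0$, this spectrum tends to that of $C$.

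For a fixed $w$, take $(E_3,E_9)=\epsilon w$ and $E_k=0$ otherwise, and then add $\tau_k\mathbf 1$ to each $E_k$. By (4.2) and the implicit function theorem, the prescribed power sums are attained with $\gamma-1=O(\epsilon^2)$ and $\tau_k=O(\epsilon^2)$. By (4.4),
$$\tau_3,\tau_9=O(\epsilon^3),\qquad 27\tau_k=\epsilon^2(\alpha_k-q_k(w))+O(\epsilon^3)\quad(k\ne3,9).$$
Conjugation by $D(\gamma,E)=I+O(\epsilon)$ places the resulting matrix in the model.

Choosing $w$ with positive entries and $\varphi(w)<0$ gives a positive matrix. This proves (i). Choosing $w=w^*$ gives a matrix $A^\circ$ in the model with
$$\delta(A^\circ)=\big(\eta/\sqrt{27}+o(1)\big)\epsilon^2 .$$

*Step 4: the trap.* Let $E^\circ$ have $(E^\circ_3,E^\circ_9)=w^*$ and all other entries zero. For $A\in\mathcal O$, put $b(A):=\|E/\epsilon-E^\circ\|$. Note that $b(A^\circ)=O(\epsilon)$.

Let $A\in\mathcal O$ lie in the model for the prescribed spectrum, with $b(A)\le7r/4$ and $\delta(A)\le\eta\epsilon^2$. Then $E=O(\epsilon)$. By (4.2), $\gamma=1+O(\epsilon^2)$, and so $D=I+O(\epsilon)$. Hence the negative entries of $E$ are $O(\epsilon^2)$. The sums in (4.2) now show that (4.3) holds for a pair $w$ of probability distributions with $\|w-w^*\|=b(A)+O(\epsilon)$. By (4.4),
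$$\delta(A)\ge\big(\varphi(w)/\sqrt{27}-O(\epsilon)\big)\epsilon^2 .$$
For small $\epsilon$, (4.5) and $\eta<a/20$ therefore imply
$$b(A)<5r/4\qquad\text{and}\qquad\delta(A)\ge\zeta\epsilon^2/6 .\tag{4.6}$$

Let $\mathcal K$ be the set of $(U,V)$ whose images $A$ lie in $\mathcal O$ and satisfy $b(A)\le7r/4$ and $\delta(A)\le\eta\epsilon^2$. These images are within $O(\epsilon)$ of $C$, so $\mathcal K$ is compact. It has nonempty interior, because it contains a neighbourhood of a preimage of $A^\circ$. By (4.6), it is open in the sublevel set $\{\delta\circ F_{\mathbb R}\le\eta\epsilon^2\}$ and contains no solution. This proves (ii).

Finally, let $\xi_j\in\mathcal K$. By (4.1), $\|d_j\|=O(\epsilon^p)=o(\epsilon)$. Thus $F_{\mathbb R}(\xi_{j+1})\in\mathcal O$, and the step changes $b$ by $o(1)$, uniformly on $\mathcal K$. The residual does not increase, so (4.6) gives $\xi_{j+1}\in\mathcal K$ for small $\epsilon$. By induction, a sequence that starts in $\mathcal K$ stays there. This proves (iii). ∎

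**Remark 1** Model (1.1) requires the $2\times2$ diagonal blocks of the real Schur form to be normal. When nonreal eigenvalues are present, it therefore omits some real isospectral matrices, as Steidl and Winkler [13] pointed out for the stochastic problem. Step 1 above shows that, near $C$, this restriction removes exactly the positive diagonal scalings. We do not know whether the set of all real matrices with a given realizable spectrum can have spurious valleys.

## 5 Illustrative Examples

The first example shows that Theorem 1 needs $n\ge3$. The second shows why Theorem 3 must produce an exact solution, rather than a sequence of residuals tending to zero.

**Example 1** For the list $(\sqrt{-1},-\sqrt{-1})$, the variety $\mathcal I$ consists of the matrices
$$\begin{pmatrix}x&y\\z&-x\end{pmatrix},\qquad x^2+yz=-1 .$$
The residual tends to zero along $(x,y,z)=(0,t,-1/t)$ and along $(0,-1/t,t)$ as $t\to\infty$. A path between these two families must meet the set $|y|=|z|$. On that set the residual is bounded away from zero. Indeed, if it tended to zero there, we would have $x\to0$ and $y,z\to1$, contradicting $x^2+yz=-1$. Hence $\mathcal I_{<c}$ is disconnected for small $c$.

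**Example 2** Under (2.1), the proof of Lemma 2 gives a matrix $\mu I+S+e_1y^T\in\mathcal I$ with $y_1=0$. Conjugating it by $\mathrm{diag}(t,t^2,\dots,t^n)$, we obtain
$$\mu I+tS+\sum_{j=2}^nt^{1-j}y_j\,e_1e_j^T ,$$
whose residual is $O(1/t)$ as $t\to\infty$. This holds even for nonrealizable lists, such as $(1+\sqrt{-1},\,1-\sqrt{-1},\,0)$. It is consistent with [9, Example 3], where the residual for this list decreases while the iterates grow. A small residual alone therefore does not certify realizability.

## 6 Conclusions

For every realizable spectrum of order at least three, the complex least squares model of the NIEP has connected sublevel sets at all positive levels. From each initial point, an exact solution can be reached without increasing the residual. In contrast, the real model (1.1) can trap the R-GLPA even when a positive solution exists, so the hypothesis on the cluster point in [9, Theorem 4] cannot simply be dropped. It remains open whether the full real isospectral set has spurious valleys, and how large the matrices on a descending complex path must be.

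## References

1. J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.
2. A. Borobia and R. Canogar, *The real nonnegative inverse eigenvalue problem is NP-hard*, Linear Algebra Appl., 522 (2017), pp. 127–139.
3. M. T. Chu and K. R. Driessel, *Constructing symmetric nonnegative matrices with prescribed eigenvalues by differential equations*, SIAM J. Math. Anal., 22 (1991), pp. 1372–1387.
4. C. D. Freeman and J. Bruna, *Topology and geometry of half-rectified network optimization*, International Conference on Learning Representations, 2017.
5. S. Friedland, *Inverse eigenvalue problems*, Linear Algebra Appl., 17 (1977), pp. 15–51.
6. J. W. Helton, J. Rosenthal, and X. Wang, *Matrix extensions and eigenvalue completions, the generic case*, Trans. Amer. Math. Soc., 349 (1997), pp. 3401–3408.
7. C. R. Johnson, C. Marijuán, P. Paparella, and M. Pisonero, *The NIEP*, arXiv:1703.10992, 2017.
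8. B. Kostant, *The cascade of orthogonal roots and the coadjoint structure of the nilradical of a Borel subgroup of a semisimple Lie group*, Mosc. Math. J., 12 (2012), pp. 605–620.
9. S. Kum, C. Li, J. Wang, J.-C. Yao, and L. Zhu, *Riemannian linearized proximal algorithms for nonnegative inverse eigenvalue problem*, Numer. Algorithms, 2023.
10. T. J. Laffey, *Extreme nonnegative matrices*, Linear Algebra Appl., 275/276 (1998), pp. 349–357.
11. D. Mumford, *Algebraic Geometry I: Complex Projective Varieties*, Springer, Berlin, 1976.
12. R. Orsi, *Numerical methods for solving inverse eigenvalue problems for nonnegative matrices*, SIAM J. Matrix Anal. Appl., 28 (2006), pp. 190–212.
13. G. Steidl and M. Winkler, *A new constrained optimization model for solving the nonsymmetric stochastic inverse eigenvalue problem*, Linear Multilinear Algebra, 70 (2022).
14. L. Venturi, A. S. Bandeira, and J. Bruna, *Spurious valleys in one-hidden-layer neural network optimization landscapes*, J. Mach. Learn. Res., 20 (2019), no. 133.
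15. B. Verbeken and V. Ginis, *The nonnegative inverse eigenvalue problem in orders four and five: A constructive criterion and regions for eigenvalues ordered by modulus*, arXiv:2612.06145, 2026.
16. J.-L. Verdier, *Stratifications de Whitney et théorème de Bertini–Sard*, Invent. Math., 36 (1976), pp. 295–312.
17. Z. Zhao, Z.-J. Bai, and X.-Q. Jin, *A Riemannian inexact Newton-CG method for constructing a nonnegative matrix with prescribed realizable spectrum*, Numer. Math., 140 (2018), pp. 827–855.
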